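# On the stability of primal-dual algorithms under the improved conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for minimizing $f(x)+g(x)+h(Ax)$ converge with larger stepsizes than the theory of nonexpansive operators allows. The stepsize product of AFBA and Chambolle–Pock can be enlarged by a factor of up to $4/3$, and the dual stepsize of ADMM up to the golden ratio. We determine how stable these algorithms are in the enlarged ranges. All powers of the iteration remain nonexpansive up to a constant multiple of the fixed-point residual, which gives last-iterate rates and infeasibility certificates. Below the scale of the residual, Lipschitz stability is lost as soon as the classical bound is crossed. An error $\varepsilon$ in the starting point changes the iterates, and their limit, by $\Theta(1/\sqrt{\log(1/\varepsilon)})$ in the worst case. Derivatives of the iterates can diverge for almost every value of a parameter. Finally, for a general class of splitting schemes, the worst growth rate of errors on a fixed convex problem equals the best Lipschitz constant in a quadratic norm. We compute this rate for Chambolle–Pock.

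## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ f(x)+g(x)+h(Ax),\tag{1}$$
in which $f$ is convex with $L$-Lipschitz gradient, $g$ and $h$ are proper, closed and convex, and $\|A\|\le\sigma$. Primal-dual algorithms work with the conjugate $h^*$ and look for a saddle point of
$$f(x)+g(x)+\langle Ax,s\rangle-h^*(s).\tag{2}$$
We write $r$ for the primal stepsize, $\lambda/r$ for the dual stepsize, and $\Lambda=\lambda\sigma^2$.

The classical condition for AFBA [2] and Chambolle–Pock [3] is $\Lambda\le1$; see [5]. Li and Yan [1] proved convergence beyond it, following results for special cases [6, 7]. Other extrapolation parameters are treated in [8, 9], and a limitation for three functions is found in [10]. A much older improvement of the same kind is the golden-ratio bound on the dual stepsize $\beta$ of ADMM [4]. Table 1 collects the conditions.

| Algorithm | Classical condition | Improved condition |
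|---|---|---|
| AFBA, $rL<2$ | $\Lambda\le1$ | $\Lambda<(8-2rL)/(6-rL)$ |
| Chambolle–Pock | $\Lambda\le1$ | $\Lambda<4/3$ |
| ADMM | $\beta\le1$ | $\beta<(1+\sqrt5)/2$ |

*Table 1. Conditions for convergence. The first row is the condition of [1] with its auxiliary parameter eliminated.*

Under the classical conditions the iteration is nonexpansive, and this gives much more than convergence. Errors are never amplified. The last iterate has a convergence rate [11], and the iterates detect infeasibility [12, 13]. Under strong convexity one obtains contractions [14], which justify automatic differentiation of the solver [15].

The proofs of the improved conditions give none of this directly, because they compare an orbit only with a solution. *Is the iteration still nonexpansive, in a metric that has not yet been found?* If not, *how stable is it, and which parts of the classical theory survive?*

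We answer both questions. No metric equivalent to the Euclidean one works (Corollary 3.2). The iteration is nevertheless nonexpansive up to its residual (Theorem 3.1), and its worst-case modulus of continuity has the exact order $1/\sqrt{\log(1/\varepsilon)}$ (Theorem 3.2). Theorem 3.3 shows for general splitting schemes that quadratic norms decide whether errors can grow exponentially.

The closest earlier results concern momentum methods. Attia and Koren [16] proved exponential instability of Nesterov's method by building a function along its trajectory, an idea that we also use. Bolte, Pauwels and Vaiter [15] showed that automatic differentiation can fail for the heavy-ball method. In control theory, inequalities that couple different times are known not to carry over to differences of trajectories [17]. The separation argument in Theorem 3.3 is a relative of the losslessness theorems in [18, 19] and of the tight one-step bounds in [20].

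All spaces are finite-dimensional, and no constant depends on the dimension. We write $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}$ and $\|x\|_P^2=\langle x,Px\rangle$, and $\operatorname{Lip}$ denotes the Lipschitz constant. Standard facts on monotone operators are taken from [23]. A saddle point is assumed to exist only where this is stated.

Section 2 introduces the algorithms. Section 3 proves the stability estimates and their tightness. Section 4 gives two small examples.

## 2 The Base Algorithm

The base algorithm of [1] is equivalent to AFBA. In the variables $z=(x,s)$ it reads
$$\begin{aligned}
y^k&=\operatorname{prox}_{rg}\big(x^k-r\nabla f(x^k)-rA^\top s^k\big),\\
s^{k+1}&=\operatorname{prox}_{(\lambda/r)h^*}\big(s^k+\tfrac\lambda rAy^k\big),\\
x^{k+1}&=y^k-rA^\top(s^{k+1}-s^k).
\end{aligned}\tag{3}$$
We write $z^{k+1}=Tz^k$ and call the passage from $z^{k-1}$ to $z^k$ *step $k$*. The fixed points of $T$ are the saddle points of (2).

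We divide $x$ by $\sqrt r$ and $s$ by $\sqrt{\lambda/r}$, and use these variables from now on. Both stepsizes then equal one, $\|A\|^2\le\Lambda$, and $\nabla f$ is $rL$-Lipschitz. Our standing condition is
$$rL<2,\qquad \Lambda<\frac{24-8rL}{18-5rL}.\tag{4}$$
It contains the improved condition of Table 1. We call the part with $\Lambda\le1$ the *classical range* and the rest the *enlarged range*.

### 2.1 Connection with Chambolle–Pock

If $f=0$, the pairs $(y^k,s^k)$ follow the Chambolle–Pock map $S$, given by
$$s^+=\operatorname{prox}_{h^*}(s+Ay),\qquad y^+=\operatorname{prox}_g\big(y-A^\top(2s^+-s)\big).\tag{5}$$
The maps $T$ and $S$ are the two compositions of $(x^k,s^k)\mapsto(y^k,s^k)$ and $(y^k,s^k)\mapsto(x^{k+1},s^{k+1})$. Both factors are Lipschitz and fix the saddle points. Hence $T$ and $S$ have the same moduli of continuity and growth of errors, up to constants. All our negative results have $f=0$, so they also apply to Condat–Vũ and PD3O, which then reduce to Chambolle–Pock.

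### 2.2 Connection with ADMM

For $\min_x g(x)+h(x)$, with the penalty parameter scaled to one, ADMM is
$$y^k=\operatorname{prox}_g(x^k-s^k),\quad x^{k+1}=\operatorname{prox}_h(y^k+s^k),\quad s^{k+1}=s^k+\beta(y^k-x^{k+1}).\tag{6}$$
We again write $z^{k+1}=Tz^k$, now with the norm $\|z\|^2=\|x\|^2+\|s\|^2/\beta$. The classical range is $0<\beta\le1$, and the enlarged range is $1<\beta<(1+\sqrt5)/2$.

Sections 3.1 and 3.2 treat (3) and (6) together. Each step evaluates a *first* proximal map, that of $\phi_1=g$, and a *second* one, that of $\phi_2=h^*$ in (3) or $\phi_2=h$ in (6). The letters $c,C$ denote positive constants that depend only on $(rL,\Lambda)$ or on $\beta$. There is such a constant $\Gamma\ge2$ with $\operatorname{Lip}(T)\le\Gamma$.

## 3 Stability Analysis

### 3.1 Stability under the relaxed condition

For $k\ge1$, let $v^k$ be the output of the second proximal map at step $k$, and let $p^k\in\partial\phi_2(v^k)$ be its input minus its output. For two orbits $z^k$ and $\tilde z^k$, define
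$$\begin{aligned}
D_{ij}&=\|z^i-\tilde z^j\|,\qquad \Delta_{ij}=\|(z^{i+1}-z^i)-(\tilde z^{j+1}-\tilde z^j)\|,\\
H_{ij}&=2\langle v^i-\tilde v^j,\ p^i-\tilde p^j\rangle\ \ge0,\\
K_{ij}&=2\big\langle (v^{i+1}-v^i)-(\tilde v^{j+1}-\tilde v^j),\ (p^{i+1}-p^i)-(\tilde p^{j+1}-\tilde p^j)\big\rangle .
\end{aligned}$$
The residuals are $\rho_k=\|z^{k+1}-z^k\|$ and $\tilde\rho_k=\|\tilde z^{k+1}-\tilde z^k\|$. The first lemma is a two-orbit version of the computations in [1] and [4].

**Lemma 3.1 (Fundamental inequalities).** *For $i,j\ge0$,*
$$D_{i+1,j+1}^2+H_{i+1,j+1}\le D_{ij}^2+C\Delta_{ij}^2,\tag{7}$$
*and the last term can be omitted in the classical range. There are a constant $\tau\in(0,1]$ and numbers $V_{ij}$ with $D_{ij}^2\le V_{ij}\le D_{ij}^2+C\Delta_{i-1,j-1}^2$ such that, for $i,j\ge1$,*
$$V_{i+1,j+1}+H_{i+1,j+1}+\tau K_{ij}+c\Delta_{ij}^2\le V_{ij}.\tag{8}$$

*Proof.* In this proof a vector denotes the difference between the two orbits at the indices $(i,j)$. A superscript $+$ refers to $(i+1,j+1)$.

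*The base algorithm.* Put $u=y-x$, $d^+=s^+-s$, $B=I-AA^\top$ and $\tau=(2-rL)/4$. Then $p^+=Ay-d^+$, and $q=-u-A^\top s$ is a difference of elements of $\partial g(y)+\nabla f(x)$. Monotonicity of $\partial g$ and cocoercivity of $\nabla f$ give $2\langle y,q\rangle\ge-\frac{rL}2\|u\|^2$. Expanding squares gives
$$2\langle y,q\rangle+H^+=\|z\|^2-\|z^+\|^2-\|u\|^2-\langle d^+,Bd^+\rangle .$$
Hence
$$\|z^+\|^2+H^+\le\|z\|^2-2\tau\|u\|^2-\langle d^+,Bd^+\rangle,\tag{9}$$
which proves (7).

For $i,j\ge1$ the iteration gives $p^+-p=Au+Bd-d^+$. With $|B|=(B^2)^{1/2}$,
$$K_{ij}\le2\langle A^\top d^+,u\rangle+\|d^+\|_{|B|}^2+\|d\|_{|B|}^2-2\|d^+\|^2 .$$
Let $V=\|z\|^2+\tau\|d\|_{|B|}^2$. Adding $\tau$ times this inequality to (9) gives
$$V^++H^++\tau K_{ij}\le V-2\tau\|u-\tfrac12A^\top d^+\|^2-\langle d^+,Rd^+\rangle,$$
where $R=B+2\tau(I-|B|)-\frac\tau2AA^\top$.

To an eigenvalue $t$ of $AA^\top$ corresponds the eigenvalue $1-t+\frac32\tau t$ of $R$ if $t\le1$, and $1+4\tau-(1+\frac52\tau)t$ if $t\ge1$. By (4), these are bounded away from zero on $[0,\Lambda]$. Since $z^+-z=(u-A^\top d^+,d^+)$, we obtain (8).

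*ADMM.* Put $d^+=x^+-x$ and $w^+=(s^+-s)/\beta$. Then $p^+=s+w^+$, and $-p^+-d^+$ is a difference of elements of $\partial g(y)$. Monotonicity of $\partial g$ gives
$$\|z^+\|^2+H^+\le\|z\|^2-\|d^++w^+\|^2+(\beta-1)\|w^+\|^2,$$
which proves (7). Adding $K_{ij}=2\langle d^+,w^++(\beta-1)w\rangle$ gives
$$\|z^+\|^2+H^++K_{ij}\le\|z\|^2-\|d^+\|^2-(2-\beta)\|w^+\|^2+2(\beta-1)\langle d^+,w\rangle .$$
The bound on $\beta$ lets us choose $\alpha$ with $(\beta-1)^2<\alpha<2-\beta$. Young's inequality then gives (8) with $\tau=1$ and $V=\|z\|^2+\alpha\|w\|^2$. ∎

If one orbit is constant, then $K_{ij}\ge0$, and (8) is the usual descent inequality. For two general orbits $K_{ij}$ has no sign. Its negative part, however, is controlled by the terms $H$ at neighbouring pairs of times. We therefore compare the orbits under all time shifts at once, in the spirit of the two-index estimates of Crandall and Liggett [21].

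**Lemma 3.2 (Sum over time shifts).** *Let $n\ge1$ and $M_m=\max_{k\le m}\max\{\rho_k,\tilde\rho_k\}$. For $0\le m<n$, put $E_m=D_{n+1,n+1-m}$ and $E_{-m}=D_{n+1-m,n+1}$. Then*
$$\sum_{|m|<n}2^{-|m|}E_m^2\le\sum_{|m|<n}2^{-|m|}\big(D_{00}+C(|m|+1)M_{|m|+1}\big)^2 .\tag{10}$$

*Proof.* By bilinearity,
$$\begin{aligned}K_{ij}={}&H_{i+1,j+1}+H_{ij}-H_{i+1,j}-H_{i,j+1}\\&+2\langle v^{i+1}-v^i,p^{i+1}-p^i\rangle+2\langle\tilde v^{j+1}-\tilde v^j,\tilde p^{j+1}-\tilde p^j\rangle .\end{aligned}$$
The last two terms are nonnegative, so (8) implies
$$V_{i+1,j+1}-V_{ij}\le-(1+\tau)H_{i+1,j+1}-\tau H_{ij}+\tau H_{i+1,j}+\tau H_{i,j+1}.$$
Multiply by $2^{-|i-j|}$ and sum over $1\le i,j\le n$. The left side telescopes along each diagonal.

On the right side, consider the total coefficient of $H_{ab}$ divided by $2^{-|a-b|}$. If $2\le a,b\le n$, it is at most $-(1+2\tau)+\frac52\tau\le0$. If $a,b\ge2$ and $\max\{a,b\}=n+1$, at most one positive term occurs, and the quotient is at most $-(1+\tau)+2\tau\le0$. Only terms with $\min\{a,b\}=1$ remain.

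Thus the left side of (10) is at most a sum in which the diagonal $m>0$ contributes $2^{-m}(V_{m+1,1}+H_{m+2,1})$. The diagonal $-m$ contributes the symmetric expression, and the main diagonal contributes $V_{11}+H_{21}+H_{12}$. By (7),
$$H_{m+2,1}\le D_{m+1,0}^2-D_{m+2,1}^2+C\Delta_{m+1,0}^2\le2D_{m+1,0}\Delta_{m+1,0}+C\Delta_{m+1,0}^2 .$$
Both $D_{m+1,0}$ and $D_{m+1,1}$ are at most $D_{00}+(m+2)M_{m+1}$. Both $\Delta_{m,0}$ and $\Delta_{m+1,0}$ are at most $2M_{m+1}$. Inserting these bounds and their symmetric versions proves (10). ∎

**Theorem 3.1 (Nonexpansiveness up to the residual).** *In the classical and enlarged ranges, for every problem, all $z,\tilde z$ and all $k\ge0$,*
$$\|T^{k+1}z-T^kz\|\le C\|Tz-z\|,\tag{11}$$
$$\|T^kz-T^k\tilde z\|\le\|z-\tilde z\|+C\big(\|Tz-z\|+\|T\tilde z-\tilde z\|\big).\tag{12}$$

*Proof. Residuals.* Let $\bar\rho_k=\max_{j\le k}\rho_j$. Apply (10) with $\tilde z^0=z^1$, and keep only $m=0$ on the left:
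$$\rho_{n+1}^2\le C\sum_{m=0}^{n-1}2^{-m}(m+1)^2\,\bar\rho_{m+2}^{\,2}.$$
Choose $m_0$ so that $C\sum_{m>m_0}2^{-m}(m+1)^2\le\frac12$. Then $\rho_k^2\le C'\bar\rho_{m_0+2}^{\,2}+\frac12\bar\rho_k^{\,2}$ for all $k$, with a constant $C'\ge1$. Taking maxima gives $\bar\rho_k^{\,2}\le2C'\bar\rho_{m_0+2}^{\,2}$. Since $\bar\rho_{m_0+2}\le\Gamma^{m_0+2}\rho_0$, this proves (11).

*Distances.* For two arbitrary orbits, (11) bounds every $M_m$ by $M=C(\rho_0+\tilde\rho_0)$. Also $D_{n+1,n+1}\le E_m+|m|M$. Normalize the weights in (10) to have sum one. Their second moment is bounded independently of $n$, so Minkowski's inequality gives $D_{n+1,n+1}\le D_{00}+CM$. The cases $k=0,1$ of (12) are immediate. ∎

**Corollary 3.1.** *The following hold in the classical and enlarged ranges.*

1. *If $T$ has a fixed point $z^*$, then $z^k$ converges to a fixed point, and $\rho_k\le C\|z^0-z^*\|/\sqrt{k+1}$ for every $k$.*
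2. *For every problem, $z^k/k$ converges to a vector $z_\infty$ that does not depend on $z^0$. For (3) with $f=0$, the vector $-z_\infty$ is the element of least norm in the closure of the range of $\mathcal F(x,s)=(\partial g(x)+A^\top s,\ \partial h^*(s)-Ax)$.*
3. *If the graph of $\partial h$ is an affine subspace, then $\operatorname{Lip}(T^k)\le C$ for all $k$.*

*Proof.* 1. Take $\tilde z^k\equiv z^*$. Then $K_{ii}\ge0$, and (8) gives $\sum_k\rho_k^2\le C\|z^0-z^*\|^2$. By (11), $\rho_k\le C\rho_j$ for all $j\le k$, which gives the rate. The orbit is bounded by (12), and its cluster points are fixed points. Applying (12) to a cluster point and a nearby iterate proves convergence.

2\. We adapt an argument of Karlsson [22]. By (11) and (12), there is $C_0$ such that $a_n=\|z^n-z^0\|+C_0$ satisfies $\|z^n-z^k\|\le a_{n-k}$ for $k\le n$. So $a_n$ is subadditive, and $a_n/n$ has a limit $\ell$. If $\ell=0$, then $z^k/k\to0$.

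Otherwise fix $\ell'<\ell$. For infinitely many $n$, the number $a_n-\ell'n$ exceeds all its earlier values. For such $n$, the unit vector $e_n$ along $z^n-z^0$ satisfies
$$\langle e_n,z^k-z^0\rangle\ge\|z^n-z^0\|-a_{n-k}\ge\ell'k-C_0\qquad(k\le n).$$
Compactness gives a unit vector $e$ with $\langle e,z^k-z^0\rangle\ge\ell k-C_0$ for all $k$. Hence $z^k/k\to\ell e$. By (12), the limit does not depend on $z^0$.

If $f=0$, then $z^k-z^{k+1}\in\mathcal F(y^k,s^{k+1})$. The closure of the range of the maximal monotone operator $\mathcal F$ is convex, so it contains $-z_\infty$. For $w\in\mathcal F(\hat z)$, monotonicity gives
$$\langle z^k-z^{k+1}-w,\ (y^k,s^{k+1})-\hat z\rangle\ge0.$$
The first factor is bounded and the second is $kz_\infty+o(k)$. Dividing by $k$ and averaging gives $\langle-z_\infty-w,z_\infty\rangle\ge0$. This characterizes the element of least norm.

3\. In this case $K_{ij}\ge0$ for any two orbits, so (8) gives $D_{kk}^2\le V_{11}\le CD_{00}^2$ for $k\ge1$. ∎

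By part 2, for (3) with $f=0$, a nonzero $z_\infty$ certifies that no saddle point exists. Part 3 covers linear equality constraints and the LASSO experiment of [1].

### 3.2 Tightness of the stability estimate

Define the worst-case modulus of continuity by
$$\omega(\varepsilon)=\sup\|T^kz-T^k\tilde z\|.$$
The supremum is over all problems, all $k\ge0$, all $z$ within distance one of a fixed point, and all $\tilde z$ with $\|z-\tilde z\|\le\varepsilon$.

Our lower bound uses a *clock*: a coordinate that increases for $N$ steps and still moves with speed of order $1/\sqrt N$ at the end. By Corollary 3.1, no larger order is possible.

**Lemma 3.3 (Clock).** *Consider the enlarged range, and let $i\in\{1,2\}$. For all large $N$, there are a problem in which $f=0$ and $\phi_1,\phi_2$ are indicators of subspaces, a starting point of norm at most $\sqrt8$, and a unit vector $e$ with the following property. Let $b_k$ be the $e$-component of the output of the $i$-th proximal map at step $k$, and let $b_0=0$. Then*
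$$b_k-b_{k-1}\ge\frac cN\quad(1\le k\le N),\qquad b_k-b_{k-1}\ge\frac c{\sqrt N}\quad(N-N^{1/4}\le k\le N).$$

*Proof. One frequency.* Let $\nu=1/2$ for (3), and $\nu=\beta/(1+\beta)$ for (6). For $\theta\in[0,2\pi)$, put $\eta=1-\nu+\nu e^{\mathrm i\theta}$.

For (3), take $g=h^*=0$ on $\mathbb R$ and $A=\sin(\theta/2)$. Then $(x,s)=(\mathrm i\cos(\theta/2),1)$ is an eigenvector of $T$ for $\eta$, and the corresponding $y$ is $\upsilon=\mathrm ie^{\mathrm i\theta/2}$.

For (6), let $g$ and $h$ be the indicators of the lines spanned by $(\cos\varphi,\sin\varphi)$ and $(1,0)$, where $\sin\varphi=\frac{2\sqrt\beta}{1+\beta}\sin(\theta/2)$. On states $x=(\xi,0)$, $s=(0,\zeta)$, the iteration is
$$\upsilon=\xi\cos\varphi-\zeta\sin\varphi,\qquad\xi^+=\upsilon\cos\varphi,\qquad\zeta^+=\zeta+\beta\upsilon\sin\varphi .$$
Its trace is $2\operatorname{Re}\eta$ and its determinant is $\cos^2\varphi=|\eta|^2$. For $\theta\ne0$, the eigenvector for $\eta$ with $\xi=1$ has $|\upsilon|=1$ and $|\zeta|=\sqrt\beta$. For $\theta=0$, take $(\xi,\zeta)=(1,0)$.

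In both cases the eigenvector has norm at most $\sqrt2$. The two outputs at step $k$ have coordinates $\upsilon\eta^{k-1}$ and $\eta^k$ along their lines. If $i=1$, we multiply the eigenvector by $\eta/\upsilon$. The $i$-th output then has coordinate $\eta^k$.

*Superposition.* Let $m=\lceil\sqrt N\rceil$ and $J=\lceil\nu N\rceil$. On $\mathbb Z/2N\mathbb Z$, let $\psi$ be the sum of two tent functions of height one, with bases $[0,2N]$ and $[J,J+2m]$. Each tent is a translate of the normalized autocorrelation of an interval, so its Fourier coefficients have absolute sum one. Thus
$$\psi(j)=\sum_l\hat\psi_le^{\mathrm ij\theta_l},\qquad\Sigma:=\sum_l|\hat\psi_l|\le2.$$

Take the direct sum of the above problems over all $l$ with $\hat\psi_l\ne0$. Let $e$ have coordinates $e_l=(|\hat\psi_l|/\Sigma)^{1/2}$ along the lines of the $i$-th outputs. Start block $l$ at the real part of $\hat\psi_l/e_l$ times its eigenvector. The starting point has squared norm at most $2\Sigma^2\le8$, and
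$$b_k=\sum_l\hat\psi_l\eta_l^k=\mathbb E\,\psi(X_k),\qquad X_k\sim\operatorname{Binomial}(k,\nu).$$
For $1\le k\le N$, it follows that
$$b_k-b_{k-1}=\frac\nu N+\frac\nu m\Big(\mathbb P[J\le X_{k-1}<J+m]-\mathbb P[J+m\le X_{k-1}<J+2m]\Big).$$
The bracket is nonnegative, because the binomial probabilities do not increase beyond $J$. By the central limit theorem, it tends to a positive constant uniformly for $N-N^{1/4}\le k\le N$. ∎

**Theorem 3.2 (Exact order of stability).** *In the classical range, $\omega(\varepsilon)=\varepsilon$. At every point of the enlarged range,*
$$\frac c{\sqrt{\log(1/\varepsilon)}}\le\omega(\varepsilon)\le\frac C{\sqrt{\log(1/\varepsilon)}},\qquad0<\varepsilon\le\tfrac12 .$$
*The lower bound holds even for the distance between the two limits, on problems with $f=0$ and polyhedral $g,h$.*

*Proof. Upper bounds.* The classical case follows from (7). In the enlarged range, use $\operatorname{Lip}(T)\le\Gamma$ for the first $N$ steps, and (12) with Corollary 3.1 afterwards. This gives
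$$\omega(\varepsilon)\le\Gamma^N\varepsilon+C/\sqrt{N+1}.$$
Take $N=\lfloor\log(1/\varepsilon)/(2\log\Gamma)\rfloor$.

*An amplifier.* Consider the scalar iteration from $(x,s)=(0,1)$. For now, allow each proximal map to be, at each step, either *open* (the identity) or *closed* (zero).

For (3), let $A=a:=\sqrt\Lambda$. Close both maps at odd steps and open both at even steps. The states are $(a,0)$, $(a-a^3,a^2)$, $(a^3,0)$, and so on.

For (6), close only the first map at odd steps and only the second at even steps. The states are $(1,1-\beta)$, $(0,a^2)$, and so on, where $a^2:=\beta^2-\beta+1$.

In both cases $a>1$, and the proximal inputs at step $k$ have modulus at most $C_0a^k$. The first map returns $0$ at odd steps and $c_0a^k$ at even steps, with $c_0>0$.

*Two clocks.* Let $N$ be large and even. For a small constant $\delta$, put
$$\varepsilon_N=\delta a^{-N}/\sqrt N,\qquad w_0=0,\qquad w_k=C_0\varepsilon_Na^k\quad(1\le k\le N).$$
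For each $i$, take the clock of Lemma 3.3. Its increments are at least $c\,a^{k-N}/\sqrt N$.

Add the linear term $w_k\langle e,\cdot\rangle$ to $\phi_i$ at step $k$. Let $t_k$ be the resulting readings, with $t_0=0$. The unforced iteration is linear, and its powers are bounded by $C$, by (12). Hence
$$|t_k-b_k|\le C\sum_{j\le k}w_j\le C'w_k.$$
For small enough $\delta$, therefore,
$$t_k-t_{k-1}\ge\frac{2a}{a-1}\,w_k\qquad(1\le k\le N).\tag{13}$$

*One fixed problem.* Define affine functions by $\ell_0=0$ and
$$\ell_k(t)-\ell_{k-1}(t)=(w_k-w_{k-1})\big(t-\tfrac12(t_{k-1}+t_k)\big).$$
By (13), for $k\ge1$ and $j\ne k$,
$$\ell_k(t_k)-\ell_j(t_k)\ge\frac a{a-1}\,w_k|w_k-w_j|\ge w_kw_j .$$
Let $\chi_j=1$ if the $i$-th map is closed at step $j$, and $\chi_j=0$ otherwise. Set
$$\Phi_i(t,u)=\max_{0\le j\le N}\{\ell_j(t)+\chi_jw_j|u|\}.$$
This function is nonnegative and vanishes at the origin. At $(t_k,u)$ with $|u|\le w_k$, the piece $j=k$ is active, so
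$$\partial\Phi_i(t_k,u)\supset\{w_k\}\times\chi_kw_k\,\partial|u| .\tag{14}$$

Form the direct sum of the two clocks and the amplifier. Add $\Phi_i$ to $\phi_i$, with $t$ the reading of clock $i$ and $u$ the amplifier coordinate. Start the amplifier at $(0,\varepsilon_N)$. By (14), the forced clock orbits and the scaled amplifier orbit satisfy the optimality conditions of both proximal maps for $N$ steps. They therefore form an orbit of this fixed problem.

*Recording the error.* Add one more scalar block, started at zero, with $A=0$ in the case of (3). Call its primal coordinate $\xi$, and put $o_k=c_0\varepsilon_Na^k$. Add to $g$ the indicator of the half-space $u-\xi\le o_{N-2}$.

The first $N-1$ steps are unchanged. At step $N$ the first map projects $(u,\xi)=(o_N,0)$ onto this half-space, and (14) still applies. The result is
$$\xi=\tfrac12(o_N-o_{N-2})\ge c/\sqrt N .$$
The dual coordinate of the new block stays zero, and $g$ is nonincreasing in $\xi$. Hence $\xi$ never decreases afterwards.

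If the amplifier starts at zero instead, then it and $\xi$ stay zero forever, because each $\Phi_i$ is even in $u$. This starting point is within distance $4$ of the origin, which is a fixed point.

The two starting points are at most $\varepsilon_N$ apart, and their limits are at least $c/\sqrt N$ apart. Rescale the variables by $1/4$ and the function values by $1/16$. Take the least admissible $N$ with $\varepsilon_N\le\varepsilon$. Since $N\le C\log(1/\varepsilon)$, the lower bound follows. ∎

Both limits in this construction are solutions, so the loss concerns reproducibility and not accuracy. To fix the output within $\delta$ in the worst case, the starting point must be specified to $\Theta(\delta^{-2})$ binary digits in the enlarged range. In the classical range, $\log_2(1/\delta)$ digits suffice.

### 3.3 General splitting schemes

A *scheme* acts on states $Z\in\mathbb R^{n\times d}$ by computing in order
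$$Y_i=\operatorname{prox}_{\phi_i}(U_i),\qquad i=1,\dots,l.$$
Each $U_i$ is a linear combination of $Z,Y_1,\dots,Y_{i-1}$, and $TZ$ is a linear combination of $Z,Y_1,\dots,Y_l$. The coefficients are fixed matrices acting on the left, and they may involve $A$. A *problem* is a choice of $d$ and of proper closed convex functions $\phi_i$. Gradient steps are included, since $\nabla f/L$ is a proximal map [23]. Matrices carry the Frobenius norm.

Call a scheme *regular* if some problem with $\phi_i=\frac{\kappa_i}2\|\cdot\|^2$, $\kappa_i>0$, has an orbit along which, for each $i$, the outputs $Y_i$ are distinct, nonzero and tend to zero.

Let $\gamma_*$ be the infimum of all $\gamma$ for which there is $P\succ0$ such that
$$\|TZ-T\tilde Z\|_P\le\gamma\|Z-\tilde Z\|_P\quad\text{for all problems and all }Z,\tilde Z.$$

**Lemma 3.4 (Switching).** *Let $t_1,t_2,\dots$ be distinct nonzero vectors tending to zero, and let $\kappa>0$. Let $\psi_k$ be convex with $0\le\psi_k\le\|\cdot\|$. Then*
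$$\Phi(t,u)=\sup_k\big\{\kappa\langle t_k,t\rangle-\tfrac\kappa2\|t_k\|^2+\psi_k(u)\big\}$$
*is finite, convex and minimal at the origin. It coincides with its $k$-th piece near $(t_k,u)$ whenever $\|u\|<\delta_k:=\frac\kappa2\inf_{j\ne k}\|t_j-t_k\|^2$, and $\delta_k>0$.*

*Proof.* The affine parts are locally uniformly bounded and tend to zero. Hence $\Phi$ is finite and $\Phi\ge0=\Phi(0,0)$. At $t_k$, the $k$-th affine part exceeds the $j$-th by $\frac\kappa2\|t_j-t_k\|^2$. All pieces share a Lipschitz constant, so the $k$-th piece dominates nearby. ∎

**Theorem 3.3.** *For a regular scheme, every problem satisfies $\limsup_k\operatorname{Lip}(T^k)^{1/k}\le\gamma_*$. There is one problem for which $\operatorname{Lip}(T^k)\ge\gamma_*^k$ for all $k$.*

*Proof.* The first claim follows from the definition. For the second, assume $\gamma=\gamma_*>0$.

*Separation.* Stack $W=(Z;Y_1;\dots;Y_l)$. Define $F$, $G$ and symmetric $Q_i$ by
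$$TZ=FW,\qquad Z=GW,\qquad\langle Y_i,U_i-Y_i\rangle=\langle Q_i,WW^\top\rangle.$$
We claim that some $X\succeq0$ of trace one satisfies
$$FXF^\top\succeq\gamma^2GXG^\top,\qquad\langle Q_i,X\rangle\ge0\quad(1\le i\le l).\tag{15}$$
Otherwise, separating a compact convex set from a closed convex cone gives $P\succeq0$ and $\mu_i\ge0$ with
$$F^\top PF-\gamma^2G^\top PG+\textstyle\sum_i\mu_iQ_i\prec0 .$$
This remains true for a nearby $P\succ0$ and a slightly smaller $\gamma$. Proximal maps are firmly nonexpansive, so this contradicts the definition of $\gamma_*$.

*A growing sequence.* Let $R_0=0$ and define
$$X_k=\gamma^{2k}X+G^\top R_kG,\qquad R_{k+1}=FX_kF^\top-\gamma^{2k+2}GXG^\top .$$
By (15) and induction, $R_k\succeq0$. Also $\langle Q_i,X_k\rangle\ge0$ and $GX_{k+1}G^\top=FX_kF^\top$.

Factor $X_k=W_kW_k^\top$ with square $W_k$. After successive multiplications on the right by orthogonal matrices, we have $GW_{k+1}=FW_k$. The states $Z_k=GW_k$ satisfy $\|Z_k\|\ge\gamma^k\|Z_0\|$. Moreover $Z_0\ne0$, since otherwise $\langle Y_i,U_i-Y_i\rangle\ge0$ would force $Y_1,Y_2,\dots$ to vanish in turn.

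*Realization.* Let $(U,Y)$ be the $i$-th input and output determined by $W_{k-1}$, and put $q=U-Y$. If $\langle q,Y\rangle>0$, let $\psi_{ik}(u)=\langle q,u\rangle^2/(2\langle q,Y\rangle)$, continued linearly once its slope reaches one. If $\langle q,Y\rangle=0$, let $\psi_{ik}(u)=|\langle q,u\rangle|/\|q\|$, or $\psi_{ik}=0$ when $q=0$. In each case
$$\operatorname{prox}_{\psi_{ik}}(\varepsilon U)=\varepsilon Y\quad\text{for all small }\varepsilon\ge0.\tag{16}$$

Apply Lemma 3.4 for each $i$, with $\kappa=\kappa_i$ and with the outputs of the regular orbit $Z_k'$ as the points $t_k$. This defines one problem on concatenated states $[Z',Z]$. For each $k$ and all small $\varepsilon\ge0$, we have
$$T^k[Z_0',\varepsilon Z_0]=[Z_k',\varepsilon Z_k].$$
Hence $\operatorname{Lip}(T^k)\ge\gamma^k$. ∎

**Corollary 3.2 (Chambolle–Pock and ADMM).**

1. *Let $1<\Lambda<4/3$. Every problem satisfies $\operatorname{Lip}(S^k)\le C(2-\Lambda)^{-k/2}$, and one problem satisfies $\operatorname{Lip}(S^k)\ge(2-\Lambda)^{-k/2}$ for all $k$.*
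2. *For ADMM with $\beta>1$, one problem satisfies $\operatorname{Lip}(T^k)\ge c(\beta^2-\beta+1)^{k/2}$ for all $k$.*

*On these problems, no metric that is bi-Lipschitz equivalent to the Euclidean one makes the iteration nonexpansive.*

*Proof.* 1. Let $\gamma^2=1/(2-\Lambda)$ and $\mathcal N(y,s)=\Lambda(\|y\|^2+\|s\|^2)+2\langle Ay,s\rangle$. This form is positive definite. For differences of two orbits of (5), put
$$p=s+Ay-s^+,\qquad q=y-A^\top(2s^+-s)-y^+.$$
Monotonicity gives $\langle p,s^+\rangle\ge0$ and $\langle q,y^+\rangle\ge0$. Consider the quadratic form
$$\gamma^2\mathcal N(y,s)-\mathcal N(y^+,s^+)-2\Lambda\gamma^2\langle p,s^+\rangle-2\langle q,y^+\rangle .$$
For scalar $A=\pm\sqrt\Lambda$, it equals
$$\Lambda\gamma^2e_1^2-2e_1e_2+\gamma^{-2}e_2^2,\qquad e_1=y-As^+,\quad e_2=y^+-\gamma^2As,$$
which is nonnegative because $\Lambda\ge1$. The form is affine in $A$, so it is nonnegative for every scalar with $A^2\le\Lambda$. The singular value decomposition extends this to matrices. Hence $\mathcal N(y^+,s^+)\le\gamma^2\mathcal N(y,s)$.

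For the lower bound, let $a=\sqrt\Lambda$ and $A=\operatorname{diag}(a,0)$. The zero block makes the scheme regular. In the first block take $y,s\in\mathbb R^2$ with $\|y\|=a\gamma\|s\|>0$, at an angle whose cosine is $-(\Lambda-1)\gamma$. The choice
$$s^+=y/a,\qquad y^+=a\gamma^2s$$
gives $\langle p,s^+\rangle=\langle q,y^+\rangle=0$. It preserves the angle and multiplies both norms by $\gamma$, so it can be repeated. By (16), each such step is, after scaling, a step of (5) for a problem with fixed point zero. Thus $\gamma_*\ge\gamma$, and Theorem 3.3 applies.

2\. The amplifier gives $\gamma_*^2\ge\beta^2-\beta+1$. For $g=h=\frac\kappa2x^2$ with small $\kappa$, the iteration has an eigenvalue $1-2\kappa+O(\kappa^2)$ with an eigenvector near $(1,0)$. So the scheme is regular. ∎

At $\Lambda=1.32$, the value used in the LASSO experiment of [1], the growth factor is about $1.21$. In the worst case, an error then grows by sixteen orders of magnitude in about 190 iterations. Table 2 summarizes the comparison.

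| | Classical range | Enlarged range |
|---|---|---|
| Last-iterate residual | $O(1/\sqrt k)$ | $O(1/\sqrt k)$ |
| $z^k/k$ without a solution | converges | converges |
| $\omega(\varepsilon)$ | $\varepsilon$ | $\Theta(1/\sqrt{\log(1/\varepsilon)})$ |
| Worst $\operatorname{Lip}(S^k)$ | $\Theta(1)$ | $\Theta((2-\Lambda)^{-k/2})$ |

*Table 2. The two ranges compared. The last column is proved in this paper.*

## 4 Examples

Both examples are two-dimensional. Throughout, $1<\Lambda<4/3$ and $1<\gamma<\sqrt\Lambda$.

### 4.1 A linear program

**Proposition 4.1.** *There is $A\in\mathbb R^{2\times2}$ with $\|A\|^2\le\Lambda$ such that Chambolle–Pock, applied to*
$$\text{find }x\text{ with}\quad x_1\ge0,\quad(Ax)_1\le0,\quad(Ax)_2=0,$$
*satisfies $\operatorname{Lip}(S^{2k})\ge\gamma^{2k}$ for all $k$.*

*Proof.* Here $g$ and $h^*$ are both the indicator of $\mathbb R_+\times\mathbb R$. Fix $b\in(\gamma,\sqrt\Lambda)$. Choose $\eta>0$ so small that $(1-\eta)^2<b^2(1-2\eta)$ and $a^2:=(1+\eta)^2/(1+2\eta)<\Lambda$. Then choose $\xi$ with
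$$\eta(1-\eta)/b<\xi<b\eta(1-2\eta)/(1-\eta).$$
With $\alpha_1=-\eta-b\xi/\eta$ and $\alpha_2=\xi+b$, consider the driven scalar iteration
$$s^{k+1}=[s^k-by^k+\alpha_1(-\eta)^k]_+,\qquad y^{k+1}=[y^k+b(2s^{k+1}-s^k)+\alpha_2(-\eta)^k]_+ .$$
It maps $(y,s)=(0,1)$ to $(\xi,0)$ and then to $(0,\eta^2)$. The four arguments of $[\cdot]_+$ have the strict signs $-,+,+,-$.

Now let
$$A=\begin{pmatrix}-b&-\varepsilon a\alpha_1/(1+\eta)\\ \varepsilon\alpha_2/(1+2\eta)&a\end{pmatrix},$$
and let $M(\varepsilon)$ be the matrix of two steps with this sign pattern. At $\varepsilon=0$ its eigenvalues are $b^2$, $0$, $\eta^2$ and $\eta^2/(1+2\eta)^2$, all simple. The eigenvalue $\eta^2$ belongs to the orbit $(y_2,s_2)=(-\eta)^k(-(1+\eta)/a,\,1)$. To first order in $\varepsilon$, this orbit drives the first coordinates with $\varepsilon$ times the inputs above.

For small $\varepsilon>0$, therefore, $M(\varepsilon)$ has a positive eigenvalue near $\eta^2$ whose eigenvector has $(y_1,s_1)=\varepsilon(0,1)+O(\varepsilon^2)$ and obeys the strict sign pattern. By homogeneity, its orbit obeys the pattern forever. The Jacobian of $S^{2k}$ at this point is $M(\varepsilon)^k$. For small $\varepsilon$, we also have $\|A\|^2\le\Lambda$, and $M(\varepsilon)$ has an eigenvalue larger than $\gamma^2$. ∎

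### 4.2 Automatic differentiation

**Proposition 4.2.** *Let $A=\operatorname{diag}(\sqrt\Lambda,0)$ and $e=(1,0)$. There are strongly convex $g,h^*$ on $\mathbb R^2$, a starting point and $\theta_0>0$ with the following properties for $|\theta|\le\theta_0$. The problem*
$$\min_x\ g(x-\theta e)+h\big(A(x-\theta e)\big)$$
*has the solution $\theta e$, and the iterates of (3) satisfy $\|x^k(\theta)-\theta e\|=O(2^{-k})$ uniformly in $\theta$. Yet for all but countably many $\theta$,*
$$\Big\|\frac{d}{d\theta}x^{2n}(\theta)\Big\|\ge\gamma^{2n}\quad\text{for all large }n.$$

*Proof.* Choose $\mu\in(0,1)$ so small that $\alpha=1/(1+\mu)$ satisfies $\alpha^2\Lambda>\gamma^2$ and $\nu:=\alpha^2(2\alpha\Lambda-\Lambda-1)>0$. Let each of $g,h^*$ be $\frac\mu2\|\cdot\|^2$ plus a function from Lemma 3.4. There we take $t_k=2^{-k}$ and $\kappa=1-\mu$, with $u$ the first coordinate and $t$ the second. For $\theta=0$, the origin is the saddle point.

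Start from $x=s=(0,1)$. After translation, this is the problem with $\theta=0$ started at $x=(-\theta,1)$. As long as the first coordinates of the proximal outputs stay below $\delta_k=\frac{1-\mu}8\,4^{-k}$ in modulus, the second coordinates equal $2^{-k}$. The first coordinates then see the proximal maps of $\psi_k+\frac\mu2u^2$. By choosing $\psi_k$, we can make such a map agree on $[-1,1]$ with any nondecreasing $\alpha$-Lipschitz map that fixes zero.

At odd steps, let both maps be $u\mapsto\alpha u$. At step $2n$, let the second map be zero and the first be a map $P_n$. On the first coordinates, steps $2n-1$ and $2n$ send $(x,0)$ to $(F_n(x),0)$, where
$$F_n(x)=\alpha^2\Lambda x+P_n\big(-\alpha(2\alpha\Lambda-1)x\big).$$
On $[-\frac12,\frac12]$, this can be any continuous piecewise affine map that fixes zero and has slopes in $[-\nu,\alpha^2\Lambda]$.

If $n$ is not a square, take $F_n(x)=\alpha^2\Lambda x$. If $n$ is a square, take a triangular wave with slopes $\pm\nu$. Make its amplitude so small that the bounds $\delta_k$ hold up to and including the pair of steps indexed by the next square. A small $\theta_0$ ensures them for $n=1$. This proves the convergence claim.

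Each composition $F_n\circ\dots\circ F_1$ has finitely many kinks on $[-\theta_0,\theta_0]$. Elsewhere its derivative has modulus
$$(\alpha^2\Lambda)^{\,n-\lfloor\sqrt n\rfloor}\,\nu^{\lfloor\sqrt n\rfloor},$$
which exceeds $\gamma^{2n}+1$ for large $n$. ∎

## 5 Conclusions

For AFBA, Chambolle–Pock and ADMM, the classical bounds $\Lambda\le1$ and $\beta\le1$ are not the limits of convergence, but they are the exact limits of Lipschitz stability. Under the improved conditions the iteration is nonexpansive up to its residual, which preserves last-iterate rates and the convergence of $z^k/k$. Smaller errors can grow exponentially, and the worst-case modulus of continuity drops from $\varepsilon$ to order $1/\sqrt{\log(1/\varepsilon)}$.

These are worst-case statements, and the instability cannot occur when $h$ is quadratic or encodes linear equations. We have not optimized the constants or studied how often the instability occurs on typical data. It remains open whether (12) holds, in a suitable norm, for every splitting scheme that converges on all convex problems with a saddle point.

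## References

1. Y. Li, M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139, 2022.
2. P. Latafat, P. Patrinos. Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators. *Comput. Optim. Appl.* 68, 2017.
3. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
4. M. Fortin, R. Glowinski. *Augmented Lagrangian Methods*. North-Holland, 1983.
5. L. Condat, D. Kitahara, A. Contreras, A. Hirabayashi. Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. *SIAM Rev.* 65, 2023.
6. Z. Li, M. Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. *Adv. Comput. Math.* 47, 2021.
7. B. He, F. Ma, X. Yuan. Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.* 75, 2020.
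8. S. Banert, M. Upadhyaya, P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.
9. M. Upadhyaya. The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.
10. S. Dai, M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.
11. D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.
12. A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9, 1971.
13. D. Applegate, M. Díaz, H. Lu, M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. *SIAM J. Optim.* 34, 2024.
14. C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, F. Dörfler. Contractivity and linear convergence in bilinear saddle-point problems: an operator-theoretic approach. arXiv:2410.14592, 2024.
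15. J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022.
16. A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
17. V. Kulkarni, M. Safonov. Incremental positivity nonpreservation by stability multipliers. *IEEE Trans. Automat. Control* 47, 2002.
18. A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.
19. J. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control* 39, 1994.
20. E. Ryu, A. Taylor, C. Bergeling, P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* 30, 2020.
21. M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* 93, 1971.
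22. A. Karlsson. Non-expanding maps and Busemann functions. *Ergodic Theory Dynam. Systems* 21, 2001.
23. H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
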